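# The Exact Accuracy–Privacy–Fairness Frontier of Personalized Federated Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Personalized federated learning (PFL) is called fair when the losses of the personalized models vary little across clients. For Ditto and its differentially private (DP) extension, DP-Ditto, this variance has been minimized over one regularization weight. This paper asks how small any private algorithm can make it. In the Bayesian linear regression model of DP-Ditto, we determine the achievable pairs of mean loss and loss variance over all interactive protocols whose messages, composed over rounds, are no more sensitive to a local model than DP-Ditto's Gaussian upload. The frontier is an explicit parabolic arc. The lower bound holds for every dimension, number of clients, and number of rounds, and rests on an information inequality for the variance of the loss. A one-round nonlinear variant of Ditto attains the whole arc as the dimension grows. Without privacy, the arc is a single point. For heterogeneous clients, DP-Ditto lies strictly off the arc at every weight. Its fairest setting is nevertheless within a factor of 2 of the fairest private protocol, and this constant is sharp.

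**Index Terms**—Personalized federated learning, differential privacy, fairness, information inequalities.

## I. Introduction

Personalized federated learning (PFL) gives each client its own model while letting it benefit from the data of the others. Ditto [1] does so by regularizing each personalized model toward a global model, with a weight $\lambda$. In Bayesian linear regression, one value of $\lambda$ minimizes both the mean of the clients' losses and their variance, which is the usual measure of performance fairness. Zhao *et al.* [2] added differential privacy (DP) noise to the uploads, named the result DP-Ditto, and studied how $\lambda$ and the number of rounds should respond to the noise.

Both fairness analyses compare Ditto only with itself. They cannot tell whether a conflict between accuracy and fairness belongs to the algorithm or to private learning. Another protocol could use other noise, personalize nonlinearly, or spend extra rounds finding out which clients are doing badly. We therefore ask: *at a given accuracy and privacy level, how fair can any PFL protocol be, and how close is DP-Ditto?*

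Lower bounds on the mean loss do not answer this. When all clients have the same task, a shared model has zero loss variance however noisy it is. The variance is also a nonconvex function of the learning rule, and a client can reduce it by making its own model worse.

The contributions of this paper are as follows.

- We prove a joint lower bound on the mean and variance of the losses for interactive private protocols (Theorem 1). To our knowledge, it is the first accuracy–variance bound for private PFL that applies beyond a fixed family of algorithms.
- We give a one-round algorithm that matches the bound, including constants, in high dimension (Theorem 2). In this model, accuracy and fairness conflict only because of privacy (Corollary 1).
- We show that DP-Ditto misses the frontier, and that its best fairness is within the sharp factor 2 of optimal (Theorem 3).
- We extend the lower bound to two conventional forms of DP (Theorem 4).

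Section II reviews related work, and Section III sets up the problem. Section IV gives the lower bound. Section V gives the matching algorithm and the consequences. Section VI evaluates the formulas, and Section VII concludes.

## II. Related Work

### A. Personalization

Li *et al.* [1] showed that non-private Ditto is Bayes optimal in accuracy and that the same $\lambda$ is the fairest among Ditto's solutions. Liu *et al.* [3] and Aldaghri *et al.* [4] tuned such regularization for accuracy under DP noise in Gaussian hierarchical models. Bietti *et al.* [5] showed that personalization improves the privacy–accuracy trade-off for convex losses. These works do not bound the loss variance of general protocols.

### B. Privacy

Barnes *et al.* [6] bounded the Fisher information of locally private transcripts. Cai and Li [7] recently did so for fully interactive federated protocols under sample-level zero-concentrated DP (zCDP) [8]. With the van Trees inequality [9], these results bound the mean squared error, but not its spread across clients. Our main privacy definition follows metric DP [10] and Fisher information loss [11].

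Our proof uses a second-order score, in the tradition of Bhattacharyya [12]. The new steps are a mixed derivative that isolates differences between clients, and a Lindeberg-type comparison that controls it under interaction. Our algorithm uses the Gaussian splitting known as data fission [13], [14].

### C. Fairness

The variance criterion was developed for federated learning in [15] and combined with DP in particular algorithms in [2] and [16]. The closest statistical work is by Koumpis and Kalogerias [17], who trade the mean squared error of one estimator against the variance of its squared error given the observations. Their trade-off vanishes in Gaussian models. Ours does not, because the clients share a global error that none of them observes.

## III. Framework of Private PFL

### A. PFL

We use the regression model of [1], [2]. There are $N\ge2$ clients and a population model $\omega\in\mathbb R^d$. Independently for each $n$,

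$$u_n^*\sim\mathcal N(\omega,\zeta^2I_d),\qquad Y_n\sim\mathcal N(X_nu_n^*,\sigma^2I_b),$$

where the designs are fixed and $X_n^\top X_n=\rho I_d$. The parameters $\sigma>0$ and $\zeta\ge0$ are known. The local least-squares model is $y_n=X_n^\top Y_n/\rho$. Put

$$s=\sigma^2/\rho,\qquad t=s+\zeta^2,\qquad a=s/t,\qquad v=s\zeta^2/t .$$

The deviations $\eta_n=y_n-\omega$ are then i.i.d. $\mathcal N(0,tI)$.

Client $n$ outputs a personalized model $\varpi_n$ with loss $L_n=\|\varpi_n-u_n^*\|^2$. This is its excess test loss up to the factor $\rho/b$, and is the loss analyzed in [2, Appendix E]. Accuracy and fairness are measured by

$$A=\frac1d\,\mathbb E[\bar L],\qquad R=\frac1d\,\mathbb E[\operatorname{var}_N(L)].\tag{1}$$

Here $\bar L$ is the average loss and $\operatorname{var}_N(L)=\frac1{N-1}\sum_n(L_n-\bar L)^2$, which equals the average of $(L_n-L_m)^2/2$ over pairs $n\ne m$. Smaller values are better.

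To formalize the flat prior of [1], [2], we take $\omega\sim\mathcal N(0,\beta I)$, assume $\mathbb E L_n^2<\infty$, and take the limit superior of (1) as $\beta\to\infty$. Our lower bounds therefore also hold for worst-case $\omega$.

### B. Threat Model

The server and the other clients are untrusted, so every transmission is public. A *protocol* produces a transcript $\Pi=(M_1,M_2,\dots)$ of arbitrary fixed length. The history $M_{<k}$ determines which client $n$ sends $M_k$, and $M_k$ has a density $q_k(\cdot\mid Y_n,M_{<k})$ with respect to a fixed $\sigma$-finite measure. Broadcasts and public coins are messages that depend only on the history.

At the end, client $n$ computes $\varpi_n$ from $Y_n$, $\Pi$, and an independent coin. As in [2], this model stays with the client and is not itself privatized. Protocols that keep private randomness between rounds take the above form after conditioning. Secure aggregation and shared secrets are excluded.

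### C. PFL With DP

In the regression analysis of [2], client $n$ uploads $y_n+z_n$, where $z_n\sim\mathcal N(0,\sigma_u^2I)$. The server broadcasts the average $\tilde\omega$. With $F_n(\varpi)=\|X_n\varpi-Y_n\|^2/b$ and $\lambda\in[0,2]$, the client minimizes

$$\Big(1-\frac\lambda2\Big)F_n(\varpi)+\frac\lambda2\|\varpi-\tilde\omega\|^2.\tag{2}$$

Thus DP-Ditto outputs

$$\varpi_n=(1-\alpha)y_n+\alpha\tilde\omega,\qquad \alpha=\frac{b\lambda}{(2-\lambda)\rho+b\lambda}\in[0,1].\tag{3}$$

The guarantee of this upload is relative to sensitivity: a change of data that moves $y_n$ by $h$ is protected at level $\|h\|^2/(2\sigma_u^2)$ in zCDP [8]. We ask competing protocols for only the Kullback–Leibler (KL) part of this guarantee, composed over their messages.

**Definition 1.** Let $0<\sigma_u<\infty$. A protocol is *$\sigma_u$-private* if there are budgets $r_k=r_k(M_{<k})\ge0$, summing to at most $1/\sigma_u^2$ over the messages of each client, such that for all $Y_n$, $h$, and $M_{<k}$,

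$$\mathrm{KL}\big(q_k(\cdot\mid Y_n+X_nh,M_{<k})\,\big\|\,q_k(\cdot\mid Y_n,M_{<k})\big)\le\tfrac12r_k\|h\|^2.\tag{4}$$

As a regularity condition, the densities are locally Lipschitz in $h$.

This class contains adaptively chosen Lipschitz statistics released with Gaussian or Laplace noise, including clipped gradients and the multi-round algorithm of [2], each at its composed budget. Throughout, we write

$$c=\frac{\sigma_u^2}{t+\sigma_u^2},\qquad \tau=\frac tc,\qquad \kappa=\frac{t+\sigma_u^2}N,\qquad K=\frac{4\kappa\tau^2}{\tau+2\kappa}.\tag{5}$$

The quantity $\kappa$ is the per-coordinate error variance of $\tilde\omega$.

## IV. Fairness Limit of Privacy-Preserving PFL

### A. Reduction to Anchors

Any output can be written as $\varpi_n=(1-a)y_n+a\hat\omega_n$. We call $\hat\omega_n$ the *anchor* of client $n$, and set $e_n=\hat\omega_n-\omega$ and $\ell_n=\|e_n\|^2$.

**Lemma 1.** For each $\beta$ and every algorithm, private or not,

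$$A=v+\frac{a^2}d\,\mathbb E[\bar\ell],\qquad R=2v^2+4v(A-v)+\frac{a^4}d\,\mathbb E[\operatorname{var}_N(\ell)].\tag{6}$$

*Proof:* See Appendix A.

A common anchor removes the last term of (6). Under privacy, however, $y_n$ contains information about $\omega$ that the transcript lacks. A client that uses it improves its anchor and also makes it differ from the other anchors. We next quantify this effect.

### B. An Information Inequality for the Variance

Let $U_n$ consist of the residual $Y_n-X_ny_n$ and the output coin of client $n$. The collection $U$ is independent of $(\omega,u^*,y)$. Define the score

$$S_n=\sum_{k\text{ sent by }n}\nabla_{y_n}\log q_k(M_k\mid Y_n,M_{<k}),$$

where the residual is held fixed. For the Gaussian upload, $S_n\sim\mathcal N(0,I/\sigma_u^2)$. This case is extremal in the following sense.

**Lemma 2.** Let $H(x_1,\dots,x_N)$ be affine in each $x_n\in\mathbb R^d$ separately, with coefficients depending on $(\omega,y,U)$. Let $G_1,\dots,G_N$ be standard Gaussian vectors, independent of each other and of everything else. For every $\sigma_u$-private protocol,

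$$\mathbb E\,H(S_1,\dots,S_N)^2\le\mathbb E\,H(G_1/\sigma_u,\dots,G_N/\sigma_u)^2 .$$

*Proof:* See Appendix B.

**Lemma 3.** Fix $\beta$. Let $1/\kappa_\beta=1/\kappa+1/\beta$, and let $K_\beta$ be $K$ with $\kappa_\beta$ in place of $\kappa$. For a $\sigma_u$-private protocol, put

$$\Psi_n=c\,(S_n-\eta_n/t),\qquad g=-\frac1{Nd}\sum_n\mathbb E\langle e_n,\Psi_n\rangle .$$

Then

$$\mathbb E[\bar\ell]\ge d\big[\tau g^2+\kappa_\beta(1-g)^2\big],\qquad \mathbb E[\operatorname{var}_N(\ell)]\ge dK_\beta\,g^2.\tag{7}$$

*Proof:* See Appendix C.

For smooth anchors, $g/c$ is the average slope of a client's anchor in its own $y_n$, with the transcript held fixed. The first inequality is of van Trees type and says that accuracy needs a positive slope. The second says that any slope forces unequal losses. The lemma itself requires no smoothness of the anchors.

### C. The Lower Bound

Define

$$\begin{aligned}A^*(g)&=v+a^2\big[\tau g^2+\kappa(1-g)^2\big],\\ R^*(g)&=2v^2+4v\big(A^*(g)-v\big)+a^4Kg^2 .\end{aligned}\tag{8}$$

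These convex quadratics are minimized, respectively, at

$$g_A=\frac{\kappa}{\kappa+\tau},\qquad g_F=\frac{4v\kappa}{4v(\kappa+\tau)+a^2K}<g_A .$$

We call $\{(A^*(g),R^*(g)):g_F\le g\le g_A\}$ *the arc*.

**Theorem 1.** For every $d\ge1$, every $N\ge2$, and every $\sigma_u$-private protocol, there is $g\in[g_F,g_A]$ such that

$$A\ge A^*(g)\quad\text{and}\quad R\ge R^*(g).$$

*Proof:* See Appendix D.

When $\zeta=0$, all clients have the same task, and (8) reads $A^*=\tau g^2+\kappa(1-g)^2$ and $R^*=Kg^2$. Perfect fairness then forces $A\ge\kappa$, the loss of the shared noisy model. Every improvement on that loss has a price in variance, although the clients are statistically identical.

## V. Accuracy–Privacy–Fairness Trade-Off

### A. Attaining the Frontier

The following algorithm sends exactly the messages of DP-Ditto, so it has the same guarantee under every definition of transcript privacy. It changes only the personalization step.

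> **Algorithm 1: Anchored Ditto**, with parameter $g\in[0,g_A)$.
>
> Set $\theta=g_A-g$ and $\mu=g\big(\frac{2\kappa}{\tau+2\kappa}-g\big)$.
>
> 1. Client $n$ uploads $y_n+z_n$, and the server broadcasts the average $\tilde\omega$.
> 2. Client $n$ computes $D_n=y_n-\frac{t}{\sigma_u^2}z_n-\tilde\omega$ and $Q_n=\frac{\|D_n\|^2}{d(\kappa+\tau)}$.
> 3. It sets $\varphi_n=\sqrt{[\theta^2+\mu(1-1/Q_n)]_+}$ and $\hat\omega_n=\tilde\omega+(g_A-\varphi_n)D_n$.
> 4. It outputs $\varpi_n=(1-a)y_n+a\hat\omega_n$.

Step 4 minimizes (2) with $\hat\omega_n$ in place of $\tilde\omega$ and with weight $\lambda_0=2\sigma^2/(\sigma^2+b\zeta^2)$. Step 2 extracts the part of $y_n$ that is independent of the upload given $\omega$ [13], [14].

Step 3 equalizes the losses. If $D_n$ had the constant coefficient $g>0$, clients with large $\|D_n\|$ would tend to have smaller losses than their peers. The correction moves loss toward those clients and away from the others, at negligible cost to the mean.

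**Theorem 2.** Let $d\ge3$ and $E_g=2(\kappa+\tau)/(g_A-g)^2$. For every $\omega$, Algorithm 1 satisfies

$$A\le A^*(g)+\frac{a^2E_g}d,\qquad R\le2v^2+4v(A-v)+a^4\Big(g\sqrt K+\frac{E_g}{\sqrt d}\Big)^2 .$$

Hence every point of the arc is attained as $d\to\infty$ with $s,\zeta,\sigma_u,N$ fixed. For the endpoint $g_A$, take $g=g_A-d^{-1/6}$.

*Proof:* See Appendix E.

Theorems 1 and 2 identify the arc as the exact high-dimensional Pareto frontier. Further rounds and other noise distributions cannot improve it. It is attained with a weight $\lambda_0$ that does not depend on the privacy level.

**Corollary 1.** Without a privacy constraint, Ditto with weight $\lambda_0$ minimizes $A$ and $R$ simultaneously over all algorithms, in every dimension. For every $0<\sigma_u<\infty$, the frontier is a nondegenerate arc, along which improving either measure worsens the other.

*Proof:* See Appendix F.

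### B. How Far DP-Ditto Is From the Frontier

**Theorem 3.** Let $P=v+t(\alpha-a)^2$ and $C=\kappa\alpha^2+2t\alpha(a-\alpha)/N$. In every dimension, DP-Ditto (3) has

$$A_{\rm D}=P+C,\qquad R_{\rm D}=2P(P+2C).\tag{9}$$

Moreover:

1. If $\zeta>0$, then for every $\lambda$ some point of the arc is strictly better in both coordinates.
2. $\min_\lambda R_{\rm D}\le2R^*(g_F)$.
3. For each $N\ge2$, the supremum of $\min_\lambda R_{\rm D}/R^*(g_F)$ over $s,\zeta,\sigma_u>0$ equals 2.

*Proof:* See Appendix G.

By Theorem 1 and part 2, no $\sigma_u$-private protocol in any dimension has less than half the variance of the fairest DP-Ditto. By Theorem 2 and part 3, halving it is possible in the limit.

Formula (9) differs from [2, Theorem 2], whose derivation treats the noise in the global model as independent across clients, although they all receive the same copy. For example, when $\zeta=0$ and $\lambda=2$, all clients have one task and one model. The variance is then zero, as (9) gives, while the expression in [2] is positive.

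### C. Other Privacy Definitions

The trade-off persists without (4) or its regularity condition.

**Theorem 4.** Consider protocols as in Section III-B.

1. *Fixed sensitivity.* Suppose each client sends one message, which may depend on earlier messages. Suppose it is $\frac{\Delta^2}{2\sigma_u^2}$-zCDP for the pairs $Y_n$, $Y_n+X_nh$ with $\|h\|\le\Delta$. For any $0<w<s$, Theorem 1 holds with $s$ replaced by $s-w$ and $1/\sigma_u$ replaced by
$$\frac1\Delta\Big(\sqrt{e^{\Delta^2/\sigma_u^2}-1}+\sqrt{e^{\Delta^2/w}-1-\Delta^2/w}\Big).\tag{10}$$
2. *Client-level DP.* Suppose the whole transcript, with any interaction, is $\epsilon$-DP under arbitrary replacement of one $Y_n$. Then for some $g\in[0,1]$,
$$A\ge e^{-2\epsilon}A^*(g),\qquad R\ge e^{-2\epsilon}R^*(g),$$
where $K$ and (8) are evaluated at $\tau=t$ and $\kappa=dt/\big(N(e^\epsilon-1)^2\big)$.

*Proof:* See Appendix H.

With $w=\sqrt\Delta$, part 1 recovers the exact arc as $\Delta\to0$, uniformly in $d$. We do not claim that part 2 is tight, but it shows that the conflict remains. For example, let $\zeta=0$ and $N\le d/\big(4e^{2\epsilon}(e^\epsilon-1)^2\big)$. Matching the accuracy $A=s$ of local training forces $g\ge1/2$, and hence $R\ge\frac49e^{-2\epsilon}s^2$. For bounded $\epsilon$, this is a constant fraction of the variance $2s^2$ of local training.

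## VI. Numerical Results

Table I evaluates (8) and (9) for $N=20$, $s=1$, and $\zeta^2=0.1$. The entries are values of these formulas, not simulations. Local training gives $(A,R)=(1,2)$.

**Table I. Pairs $(A,R)$**

| $\sigma_u^2$ | DP-Ditto, most accurate | Arc at $g_A$ | DP-Ditto, fairest | Arc at $g_F$ |
|---|---|---|---|---|
| 10 | (0.42, 0.24) | (0.41, 0.23) | (0.49, 0.17) | (0.47, 0.16) |
| 40 | (0.70, 0.89) | (0.69, 0.81) | (1.44, 0.57) | (1.07, 0.47) |
| 100 | (0.85, 1.41) | (0.84, 1.31) | (3.30, 1.37) | (1.54, 0.85) |

DP-Ditto is nearly optimal in accuracy in all three rows, but its gap in best fairness widens with the noise. At $\sigma_u^2=100$, no $\lambda$ brings $R$ below 1.37. The arc reaches $R=0.98$ while still matching the accuracy of local training.

## VII. Conclusion

We have determined the high-dimensional accuracy–fairness frontier of private PFL in the regression model of DP-Ditto. Privacy leaves each client with information that the global model lacks, and using that information makes the losses unequal. One round of Gaussian uploads with a nonlinear anchor attains the frontier, whereas tuning $\lambda$ alone can lose a factor of 2 in fairness. The exact frontier remains open in fixed dimension, and for fully interactive protocols under record-level or client-level DP.

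## Appendix

### A. Proof of Lemma 1

Condition on $\omega$, all data, and all randomness of the algorithm. The $u_n^*$ are then independent with laws $\mathcal N((1-a)y_n+a\omega,vI)$. Hence the $L_n$ are independent, with means $dv+a^2\ell_n$ and variances $2dv^2+4va^2\ell_n$. For independent variables, the expectation of $\operatorname{var}_N$ is the average variance plus $\operatorname{var}_N$ of the means. Taking expectations gives (6). ∎

### B. Proof of Lemma 2

Consider one message, fix its history, and write $q$ for its density as a function of the sender's $y_n$. By the theorems of Rademacher and Fubini, the derivatives below exist almost everywhere. This suffices, because $(y,\Pi)$ has a density given $(\omega,U)$.

Write the divergence in (4) as $\int[q_h\log(q_h/q)-q_h+q]$, whose integrand is nonnegative. Let $h\to0$ along a unit vector $\nu$. Fatou's lemma gives $\int_{q>0}\langle\nabla q,\nu\rangle^2/q\le r_k$. Thus the score of the message has second-moment matrix $\Sigma_k\preceq r_kI$.

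Since $\nabla q=0$ almost everywhere on $\{q=0\}$, we also have $\int\|\nabla q\|\le\sqrt{dr_k}$. Fubini's theorem therefore allows $\int q=1$ to be differentiated weakly in $y_n$. The score has mean zero for almost every $y_n$.

Now fix $(\omega,y,U)$. For $w_1,\dots,w_N\ge0$, define

$$\Phi(x,w)=\mathbb E_G\,H(x_1+\sqrt{w_1}G_1,\dots,x_N+\sqrt{w_N}G_N)^2 .$$

As a function of $(x_n,w_n)$ alone, $\Phi$ equals $x_n^\top\Gamma x_n+w_n\operatorname{tr}\Gamma$ plus an affine function of $x_n$. The matrix $\Gamma\succeq0$ depends only on the other arguments.

As the protocol runs, let $x_n$ be the accumulated score of client $n$ and $w_n$ its unspent budget. Initially $x_n=0$ and $w_n=1/\sigma_u^2$. Given the history, message $k$ changes $\Phi$ in expectation by

$$\operatorname{tr}(\Gamma\Sigma_k)-r_k\operatorname{tr}\Gamma\le0 .$$

So $\Phi$ is a supermartingale. It is nondecreasing in each $w_n$, so its final value is at least $\Phi(S,0)=H(S)^2$. Averaging over $(\omega,y,U)$ completes the proof. ∎

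### C. Proof of Lemma 3

In this proof, $\kappa$ and $K$ stand for $\kappa_\beta$ and $K_\beta$. Define $g_n=-\mathbb E\langle e_n,\Psi_n\rangle/d$ and

$$\Psi_0=-\frac\omega\beta+\sum_{m=1}^N\frac{\eta_m}t,\qquad W=\Psi_0+\sum_{m=1}^N\Psi_m,\qquad T_n=\langle\Psi_n,W-\Psi_n\rangle+\frac d\tau .$$

*Step 1: second moments.* For real $x,x'$ and $n\ne m$, we claim

$$\mathbb E\|x\Psi_n+x'W\|^2\le d\Big(\frac{x^2}\tau+\frac{x'^2}\kappa\Big),\qquad \mathbb E(T_n-T_m)^2\le\frac{8d}K.\tag{11}$$

The vector $W-\Psi_n$ does not involve $S_n$. Hence $T_n-T_m$ and the coordinates of $x\Psi_n+x'W$ are affine in each score separately. By Lemma 2, it suffices to take $S_n=G_n/\sigma_u$.

In that case, $\Psi_n\sim\mathcal N(0,I/\tau)$. The vector $\eta_n/t+\Psi_n$ has covariance $I/(t+\sigma_u^2)$, and its covariance with $\Psi_n$ is $(-c/t+1/\tau)I=0$. Thus $W,\Psi_1,\dots,\Psi_N$ are independent, and $W\sim\mathcal N(0,I/\kappa)$. The variables

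$$T_n=\langle\Psi_n,W\rangle-\big(\|\Psi_n\|^2-d/\tau\big)$$

are centered and uncorrelated, with variance $d/(\kappa\tau)+2d/\tau^2=4d/K$. This proves (11).

Lemma 2 also shows that $\langle\Psi_n,\Psi_m\rangle$ is square integrable for distinct $n,m\in\{0,\dots,N\}$. Since $\mathbb E\ell_n^2<\infty$, all expectations below exist.

*Step 2: integration by parts.* We claim

$$\mathbb E\langle e_n,W\rangle=d(1-g_n),\qquad \mathbb E[\ell_mT_n]=-2dg_n\,\mathbf 1\{m=n\}.\tag{12}$$

The transcript density factors as $\prod_nf_n$, where $f_n$ is the product of the message densities of client $n$. Let $\mathcal F_n$ be generated by $\omega$, $U$, $\Pi$, and all $y_m$ with $m\neq n$. Given $\mathcal F_n$, the density of $y_n$ is proportional to $e^{-\|\eta_n\|^2/(2t)}f_n$. It is locally Lipschitz and has the square-integrable score $\Psi_n/c$. Integration by parts gives

$$\mathbb E[\Psi_n\mid\mathcal F_n]=0,\qquad \mathbb E[\langle\Psi_n,\eta_n\rangle\mid\mathcal F_n]=-cd.\tag{13}$$

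The vector $W-\Psi_n-\eta_n/t$ is $\mathcal F_n$-measurable, so $\mathbb E[T_n\mid\mathcal F_n]=-cd/t+d/\tau=0$. For $m\ne n$, $\ell_m$ is $\mathcal F_n$-measurable, and hence $\mathbb E[\ell_mT_n]=0$.

Likewise, for a client $m\ne n$, both $e_n$ and $\ell_n\Psi_n$ are $\mathcal F_m$-measurable. By (13), their inner products with $\Psi_m$ have mean zero.

It remains to treat $\Psi_0$. Given $(y,U,\Pi)$, the vector $\omega$ is Gaussian with score $\Psi_0$. Thus $\mathbb E\langle F,\Psi_0\rangle=-\mathbb E\operatorname{div}_\omega F$ for the fields $F=e_n$ and $F=\ell_n\Psi_n$, which are polynomial in $\omega$. Since $\partial e_n/\partial\omega=-I$ and $\partial\Psi_n/\partial\omega=I/\tau$,

$$\mathbb E\langle e_n,\Psi_0\rangle=d,\qquad \mathbb E[\ell_n\langle\Psi_n,\Psi_0\rangle]=2\,\mathbb E\langle e_n,\Psi_n\rangle-\frac d\tau\,\mathbb E\ell_n.\tag{14}$$

Adding the contributions proves (12).

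*Step 3: conclusion.* Let $V=\kappa(1-g_n)W-\tau g_n\Psi_n$. By (11) and (12),

$$\mathbb E\ell_n\ge2\,\mathbb E\langle e_n,V\rangle-\mathbb E\|V\|^2\ge d\big[\tau g_n^2+\kappa(1-g_n)^2\big].$$

For $n\neq m$, (12) gives $\mathbb E[(\ell_n-\ell_m)(T_n-T_m)]=-2d(g_n+g_m)$. The Cauchy–Schwarz inequality and (11) then give

$$\tfrac12\,\mathbb E(\ell_n-\ell_m)^2\ge dK\Big(\frac{g_n+g_m}2\Big)^2 .$$

Average the first bound over clients and the second over pairs. Convexity yields (7). ∎

### D. Proof of Theorem 1

For each $\beta$, Lemmas 1 and 3 give both bounds at some $g_\beta$, with $\kappa_\beta$ in place of $\kappa$. Projecting $g_\beta$ onto $[0,1]$ increases neither quadratic. Choose a sequence $\beta\to\infty$ along which the projected values converge to some $g$. Since $\kappa_\beta\to\kappa$, we obtain $A\ge A^*(g)$ and $R\ge R^*(g)$. Both functions decrease to the left of $g_F$ and increase to the right of $g_A$, so $g$ may be projected onto $[g_F,g_A]$. ∎

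### E. Proof of Theorem 2

Put $B=\kappa+\tau$, $Z=\tilde\omega-\omega$, and $\xi_n=\eta_n-(t/\sigma_u^2)z_n$. The vector $\xi_n$ is uncorrelated with $\eta_n+z_n$. Hence the $\xi_n$ are i.i.d. $\mathcal N(0,\tau I)$ and independent of $Z\sim\mathcal N(0,\kappa I)$. Also, $D_n=\xi_n-Z$ and $dQ_n\sim\chi^2_d$.

Given $Z$, the $\ell_n$ are i.i.d., so $\mathbb E\operatorname{var}_N(\ell)=\mathbb E\operatorname{Var}(\ell_1\mid Z)$. We drop the index $n$.

The vector $e^0=Z+g_AD$ is independent of $D$, and its coordinates have variance $\kappa\tau/B\le B/4$. Expanding $\ell=\|e^0-\varphi D\|^2$ gives $\ell=\ell^\circ+\mathcal E_1+\mathcal E_2$, where

$$\begin{aligned}\ell^\circ&=\|g\xi+(1-g)Z\|^2+\mu\big(\|D\|^2-dB\big),\\ \mathcal E_1&=-2(\varphi-\theta)\langle e^0,D\rangle,\\ \mathcal E_2&=dB\big[(\theta^2+\mu)(1-Q)-\theta^2\big]_+ .\end{aligned}$$

*Main term.* We have $\mathbb E\ell^\circ=d[\tau g^2+\kappa(1-g)^2]$. Let $x=g^2+\mu=2g\kappa/(\tau+2\kappa)$. Up to a function of $Z$, the variable $\ell^\circ$ equals $x\|\xi\|^2+2(g-x)\langle\xi,Z\rangle$. Therefore

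$$\mathbb E\operatorname{Var}(\ell^\circ\mid Z)=d\big[2x^2\tau^2+4(g-x)^2\tau\kappa\big]=dKg^2 .$$

*Remainders.* We have $0\le\mu\le g(1-g)\le1/4$ and $\theta^2+\mu\le1$. Moreover,

$$|\varphi-\theta|\le\frac{|\varphi^2-\theta^2|}\theta\le\frac{\mu|Q-1|}{\theta Q}.$$

Using independence and $\mathbb E[(Q-1)^2/Q]=2/(d-2)$,

$$\mathbb E\mathcal E_1^2\le\frac{B^2\mu^2}{\theta^2}\cdot\frac{2d}{d-2}\le\frac{3B^2}{8\theta^2}.$$

The inequality $[z-\theta^2]_+\le z^2/(4\theta^2)$ gives $\mathcal E_2\le dB(Q-1)^2/(4\theta^2)$. Since $\mathbb E(Q-1)^4=12(d+4)/d^3\le28/d^2$, we get $\mathbb E\mathcal E_2^2\le7B^2/(4\theta^4)$.

As $\theta\le1$ and $\sqrt{3/8}+\sqrt{7/4}<2$, it follows that $\|\ell-\ell^\circ\|_{L^2}\le2B/\theta^2=E_g$. Thus

$$\mathbb E\ell\le\mathbb E\ell^\circ+E_g,\qquad \sqrt{\mathbb E\operatorname{Var}(\ell\mid Z)}\le g\sqrt{dK}+E_g .$$

The joint law of the losses does not depend on $\omega$, so Lemma 1 completes the proof. ∎

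### F. Proof of Corollary 1

The posterior covariance of $\omega$ given all data is $(1/\beta+N/t)^{-1}I$. By Lemma 1, every algorithm therefore has

$$A\ge v+a^2t/N,\qquad R\ge2v^2+4va^2t/N .$$

Noiseless Ditto with weight $\lambda_0$ has the common anchor $\frac1N\sum_ny_n$ and attains both bounds.

For $0<\sigma_u<\infty$, we have $K>0$ and so $g_F<g_A$. On $[g_F,g_A]$, the function $A^*$ strictly decreases and $R^*$ strictly increases. ∎

### G. Proof of Theorem 3

In each coordinate, the errors $\varpi_n-u_n^*$ are exchangeable centered Gaussians, and different coordinates are independent. Half the variance of the difference of two errors is $(1-\alpha)^2s+\alpha^2\zeta^2=P$. Their covariance is

$$\alpha^2\kappa+2\alpha\big[(1-\alpha)s-\alpha\zeta^2\big]/N=C .$$

Hence $A_{\rm D}=P+C$ and $R_{\rm D}=2(A_{\rm D}^2-C^2)$, which is (9).

Put $x=1-\alpha/a$, so that the anchor is $\tilde\omega+x(y_n-\tilde\omega)$. Using $t/N=(1-c)\kappa$, we can write $A_{\rm D}=v+a^2m(x)$, where

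$$\begin{aligned}m(x)&=tx^2+\kappa(1-x)^2+2tx(1-x)/N\\&=\tau(cx)^2+\kappa(1-cx)^2+(1-c)(1-1/N)\,tx^2 .\end{aligned}\tag{15}$$

*Part 1.* The error $e_n$ equals $x\eta_n$ plus a function of $(\omega,\Pi)$. By (13), Lemma 3 applies with $g=cx$. Letting $\beta\to\infty$ and using Lemma 1,

$$R_{\rm D}\ge R^*(cx)+4v\big(A_{\rm D}-A^*(cx)\big).$$

If $x\ne0$, then (15) gives $A_{\rm D}>A^*(cx)$. Since $v>0$, also $R_{\rm D}>R^*(cx)$. Projecting $cx$ onto $[g_F,g_A]$ gives the required point. If $x=0$, DP-Ditto attains $(A^*(0),R^*(0))$, and both coordinates are strictly smaller at $g_F>0$.

*Part 2.* Let $J_1=4va^2\kappa$ and $J_2=4va^2\tau+a^4K$. Then $R^*(g)=2v^2+J_1(1-g)^2+J_2g^2$, so

$$R^*(g_F)=2v^2+\frac{J_1J_2}{J_1+J_2}\ge2v^2+\tfrac12\min(J_1,J_2).\tag{16}$$

The choice $x=0$ gives $R_{\rm D}=2v^2+J_1$.

Next take the minimizer $x=(\kappa-t/N)/(\kappa+t-2t/N)$ of $m$. It lies in $[0,1]$, so it corresponds to a valid $\lambda$. The minimum $m_0$ satisfies $m_0\le m(1)=t\le\tau$. By (15), $m(x)\le tx^2+\kappa(1-cx)^2$ for all $x$, so also $m_0\le\kappa t/(t+c^2\kappa)$. Multiplying the two bounds,

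$$m_0^2\le\frac{\kappa t^2}{t+c^2\kappa}=\frac{\kappa\tau^2}{\tau/c+\kappa}\le\frac K2 .$$

For this choice, $R_{\rm D}\le2A_{\rm D}^2=2(v+a^2m_0)^2\le2v^2+J_2$. Thus $\min_\lambda R_{\rm D}\le2v^2+\min(J_1,J_2)$, and (16) proves part 2.

*Part 3.* Fix $N$, take $s=1$ and $\zeta^2=N/(2\sigma_u^2)$, and let $\sigma_u\to\infty$. Then $a,t,\tau\to1$, $v\to0$, $\kappa\to\infty$, and $J_1,J_2\to2$. Hence $R^*(g_F)\to1$.

For $\alpha\in[0,1]$, we have $C\ge\alpha^2(\kappa-t)$, so

$$R_{\rm D}\ge2P^2+4P\alpha^2(\kappa-t).$$

Consider any subsequence along which the minimizing $\alpha$ converges. If its limit is 0, the first term tends to 2. If its limit is 1, the second term has limit inferior at least 2, because $P\ge v$ and $4v\kappa\to2$. Otherwise the second term diverges. Hence $\liminf\min_\lambda R_{\rm D}\ge2$, which with part 2 proves the claim. ∎

### H. Proof of Theorem 4

*Part 1.* Write $y_n=y_n'+h_n$, where $y_n'\sim\mathcal N(u_n^*,(s-w)I)$ and $h_n\sim\mathcal N(0,wI)$ is independent. A client given $y_n'$ can draw $h_n$ itself and run the protocol. The same losses therefore arise in the model with $s-w$ in place of $s$.

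Since the client speaks once, $h_n$ is independent of the preceding history. The density of its message $M$ is thus a Gaussian convolution, and is smooth in $y_n'$ for almost every message. Condition on $y'_n$, the residual, and the history. The score in a unit direction $\nu$ is $\mathbb E[\langle h_n,\nu\rangle/w\mid M]$.

Let $\Lambda=\exp\big(\Delta\langle h_n,\nu\rangle/w-\Delta^2/(2w)\big)$. Then $\mathbb E[\Lambda\mid M]$ is the likelihood ratio between the message laws at $y_n'+\Delta\nu$ and $y_n'$. The zCDP condition at Rényi order 2 and joint convexity of the $\chi^2$-divergence give

$$\big\|\mathbb E[\Lambda-1\mid M]\big\|_{L^2}^2\le e^{\Delta^2/\sigma_u^2}-1 .$$

Direct calculation gives

$$\big\|\Lambda-1-\Delta\langle h_n,\nu\rangle/w\big\|_{L^2}^2=e^{\Delta^2/w}-1-\Delta^2/w .$$

By the triangle and Jensen inequalities, (10) bounds the $L^2$ norm of the score in every unit direction. The proof of Theorem 1 uses (4) only through such a bound, so it applies.

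*Part 2.* For each $n$, draw a fresh client $(u_n^{*\prime},Y_n')$ from the same $\omega$. It sends nothing, and applies the output rule of client $n$ to $Y_n'$ and the original transcript.

By $\epsilon$-DP, the law of $\Pi$ given $\omega$ and two clients' tasks and data is within a factor $e^{\pm2\epsilon}$ of its law given $\omega$ alone. Both measures in (1) are averages of nonnegative functions of at most two clients. Each is therefore at least $e^{-2\epsilon}$ times its value for the fresh clients, whose losses also have finite second moments.

Lemma 1 applies to the fresh clients. We verify (11) and (12) for them, with $\tau=t$ and

$$\Psi_n=-\frac{y_n'-\omega}t,\qquad W=-\frac\omega\beta+\sum_m\frac{\bar\eta_m}t,\qquad \bar\eta_m=\mathbb E[\eta_m\mid\omega,\Pi].$$

Given $\omega$, conditioning on $\Pi$ changes the density of $Y_m$ by a factor in $[e^{-\epsilon},e^\epsilon]$. Hence $\|\bar\eta_m\|\le(e^\epsilon-1)\sqrt t$. The original clients are independent given $(\omega,\Pi)$, because the transcript density factors. Thus $\mathbb E\langle\bar\eta_m,\bar\eta_k\rangle=\mathbb E\langle\eta_m,\eta_k\rangle=0$ for $m\ne k$. Also $\mathbb E\langle\omega,\bar\eta_m\rangle=0$. We obtain a Fisher information bound of the type in [6]:

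$$\mathbb E\|W\|^2\le\frac d\beta+\frac{N(e^\epsilon-1)^2}t=\frac d{\kappa_\beta}.$$

The $\Psi_n$ are i.i.d. $\mathcal N(0,I/t)$ and independent of $(\omega,\Pi)$. This gives (11), and $\mathbb E[\ell_mT_n]=0$ for $m\ne n$.

Finally, given the original data, $Y_n'$, $\Pi$, and the output coin, the vector $\omega$ is Gaussian with score $-\omega/\beta+\sum_m\eta_m/t-\Psi_n$. So (14) holds with this score in place of $\Psi_0$. Its conditional expectation given $(\omega,Y_n',\Pi)$ and the coin is $W-\Psi_n$, which gives the rest of (12). Step 3 of Appendix C and the limit in Appendix D complete the proof. ∎
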